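\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{thm21}{Theorem 2.1}
\newtheorem*{thm22}{Theorem 2.2}

\begin{document}
\title{Long-Run Accuracy of Variational Integrators at Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the equilibrium error of the Geometric Langevin Algorithm, which
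alternates an integrator of order $p$ for Hamilton's equations with an
Ornstein-Uhlenbeck flow. Bou-Rabee and Owhadi proved that its invariant measure is
$O(h^p)$ from the Boltzmann-Gibbs measure in total variation. Their constant contains the
relaxation time, which on a landscape with several wells is exponential in the inverse
temperature $\beta$. The paper proves the bound $C\beta h^p$, with $C$ and the admissible
step-sizes independent of $\beta\ge1$, together with a pointwise bound on the ratio of the
densities. The potential is subject only to smoothness and growth conditions. Nothing is
assumed about its critical points, the number of its wells, or the spectrum of the dynamics.
For every $p$, an example shows that the factor $\beta$ cannot be improved.
\end{abstract}

\section{Introduction}

\paragraph{Overview}

This paper asks how the equilibrium error of a Langevin integrator depends on the
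temperature. The integrator is the Geometric Langevin Algorithm (GLA) of Bou-Rabee and
Owhadi \cite{BoOw}, in which a variational integrator \cite{MaWe} of order $p$ is composed
with an exact Ornstein-Uhlenbeck flow. The main theorem of \cite{BoOw} bounds the total
variation distance between the invariant measure of GLA and the Boltzmann-Gibbs measure by
$Ch^p$. Its proof adds up the errors of single steps over one relaxation time, and so $C$ is
proportional to that time. For a potential with several wells the relaxation time grows
like $e^{c\beta}$ \cite{FrWe}. The estimate is then informative only for exponentially
small step-sizes, although this is a common situation in molecular dynamics.

The theorem has since been extended in several directions. Abdulle, Vilmart and Zygalakis
\cite{AVZ} showed that symplecticity is not needed for high order, and Leimkuhler, Matthews
and Stoltz \cite{LMS} expanded the error in powers of $h$. Both work at a fixed temperature.
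Bounds with explicit constants are known for Verlet-based and related schemes (see
\cite{Mo,BMW,CCNW}, and for nonconvex potentials \cite{ScWh,CDMS}). They pass through a
contraction rate or a functional inequality. For instance, Camrud, Durmus, Monmarch\'e and
Stoltz \cite{CDMS} bound the relative entropy by a multiple of $h^4$ times the log-Sobolev
constant, which is again exponential in $\beta$.

Less is known as $\beta\to\infty$. Hong, Jin, Sheng and Sun \cite{HJSS} prove convergence of
the large deviation rate function of the numerical invariant measure for a quadratic
potential. Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} obtain logarithmic
asymptotics for stochastic gradient descent when the critical set has finitely many
components. The closest result in spirit is O'Cinneide's theorem \cite{OC}, refined in
\cite{TVW}. It bounds the relative error in the stationary law of a finite Markov chain by
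the relative error in the transition probabilities times the number of states, whatever the
relaxation time.

Here the error of GLA is shown to be at most $C\beta h^p$. The potential may have degenerate
critical points, manifolds of minima, flat regions or infinitely many wells. No count of
metastable states enters the constant, which depends on the potential only through growth
conditions and bounds on finitely many derivatives. We know of no published bound for GLA on
multi-well potentials that is even polynomial in $\beta$.

\paragraph{Organization of the Paper}

The results are stated in \S\ref{MainResults} and the hypotheses in \S\ref{Preliminaries}.
In \S\ref{Analysis} we prove ergodicity for a range of step-sizes that does not depend on
$\beta$ (Theorem~\ref{Ergodicity}) and then the error estimate (Theorem~\ref{Accuracy}).
In \S\ref{Validation} two solvable examples show that the estimate is sharp
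(Theorem~\ref{Sharpness}). The Appendix proves a parametrization lemma and checks the
hypotheses for the usual integrators.

\paragraph{Limitations}

The dimension and the friction are fixed, and we do not track the dependence of the constants
on them. As in \cite{BoOw}, the force is globally Lipschitz. Our hypotheses on the integrator
neither contain nor are contained in those of \cite{BoOw}. We allow the local error to grow
polynomially, but we ask that it vanish at equilibria and that its derivative be small too.
All consistent splitting and partitioned Runge-Kutta methods qualify when the derivatives of the potential grow at most
polynomially.

\section{Main Results of Paper}\label{MainResults}

\paragraph{Inertial Langevin}

Write $x=(\bq,\bp)\in\R^{2n}$ and $H(x)=\frac12|\bp|^2+U(\bq)$. For a symmetric positive
definite matrix $\Gamma$ and an inverse temperature $\beta$, consider
\[
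d\bq=\bp\,dt,\qquad
d\bp=-\nabla U(\bq)\,dt-\Gamma\bp\,dt+\sqrt{2\beta^{-1}\Gamma}\,d\boldsymbol{W}.
\]
A system with mass matrix $\boldsymbol M$ and friction factor $\gamma$, as in \cite{BoOw},
takes this form in mass-weighted coordinates, with $\Gamma=\gamma\boldsymbol M^{-1}$. The
Boltzmann-Gibbs measure $\mu$ has density $\pi=Z_\beta^{-1}e^{-\beta H}$.

\paragraph{Geometric Langevin Algorithm}

Let $\vartheta_h$ be the time-$h$ flow of the Hamiltonian vector field
$\mathbb J\nabla H=(\bp,-\nabla U)$, and let $\theta_h$ approximate it to order $p\ge1$.
A step of GLA is $\theta_h\circ\psi_h$, where
\[
\psi_h(\bq,\bp)=\big(\bq,\;e^{-\Gamma h}\bp+\beta^{-1/2}(I-e^{-2\Gamma h})^{1/2}\xi\big)
\]
and $\xi$ is a fresh standard Gaussian vector. The \emph{exact splitting} is
$\vartheta_h\circ\psi_h$. Both of its factors preserve $\mu$.

\paragraph{Properties of GLA}

The hypotheses below are listed in \S\ref{Preliminaries}. The first statement is of a
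standard kind (compare \cite{BoOw,DEMS}). We record it because the step-size threshold has
to be independent of $\beta$.

\begin{theorem}[Geometric Ergodicity]\label{Ergodicity}
Assume \ref{sa1} and \ref{sa2}. There is $h_c>0$ such that, for all $h<h_c$ and $\beta\ge1$,
GLA has a unique invariant probability measure $\mu_h$. It has a continuous positive density
$\pi_h$, and GLA converges to it geometrically in total variation from every initial point.
\end{theorem}

The main result follows. The norm is $|\mu-\mu_h|_{TV}=\int|\pi-\pi_h|\,dx$.

\begin{theorem}[Long-Run Accuracy]\label{Accuracy}
Assume \ref{sa1} and \ref{sa2}. There are $C,h_c>0$ such that, for all $h<h_c$ and all
$\beta\ge1$,
\begin{equation}\label{mainTV}
|\mu-\mu_h|_{TV}\le C\beta h^p .
\end{equation}
Moreover, for every $R>0$ there are $C_R,c_R>0$, independent of $h$ and $\beta$, such that
\begin{equation}\label{mainPW}
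\sup_{|x|\le R}\Big|\frac{\pi_h(x)}{\pi(x)}-1\Big|\le C_R\,\beta h^p
\qquad\text{whenever }\beta h^p\le c_R .
\end{equation}
\end{theorem}

The constants $C$ and $h_c$ depend only on $n$, $p$, $\Gamma$, the constants in the two
assumptions, and a bound for the derivatives of $U$ of order at most $40n$ on a cube
determined by these data.

\begin{theorem}[Sharpness]\label{Sharpness}
For every $p\ge1$ there are a potential and a variational integrator satisfying \ref{sa1}
and \ref{sa2}, and $c>0$, such that $|\mu-\mu_h|_{TV}\ge c\min(1,\beta h^p)$ for all small
$h$ and all $\beta\ge1$.
\end{theorem}

\paragraph{Implications}

To keep the equilibrium error below $\delta$ it suffices to take $h$ of order
$(\delta/\beta)^{1/p}$. Energy barriers still determine how long a simulation must run, but
they do not force an exponentially small step-size. Estimate \eqref{mainPW} is relative, so
it also covers wells and transition regions of exponentially small probability. In its range
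of validity, the free energy $-\beta^{-1}\log\mu(A)$ of every set $A\subset\{|x|\le R\}$ of
positive volume is reproduced to within $O(h^p)$, uniformly in $A$ and $\beta$.

\section{Preliminaries}\label{Preliminaries}

Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and fix an exponent $r\ge0$.

\begin{Assumption}[Potential Energy]\label{sa1}
The function $U$ is smooth, and there are $A_i>0$ such that for all $\bq$:
\begin{description}
\item[U1)] $|D^2U(\bq)|\le A_0$ and $|D^3U(\bq)|\le A_0\langle\bq\rangle^r$;
\item[U2)] $U(\bq)\ge A_1(1+|\bq|^2)$;
\item[U3)] $|\nabla U(\bq)|\ge A_2|\bq|-A_3$.
\end{description}
\end{Assumption}

Condition {\bf U3} takes the place of the Lyapunov function assumed in \cite{BoOw}. It is
used in the form $\langle x\rangle\le C(1+|\nabla H(x)|)$.

\begin{Assumption}[Integrator]\label{sa2}
There are $B,h_0>0$ such that for $h<h_0$ the map $\theta_h=(Q,P)$ is $C^2$ and satisfies,
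at every $x$:
\begin{description}
\item[V1)] $|\theta_h(x)-x-h\mathbb J\nabla H(x)|\le Bh^2|\nabla H(x)|$, and
\[
|\partial_{\bq}Q-I|+|\partial_{\bp}Q-hI|+|\partial_{\bp}P-I|\le Bh^2,\quad
|\partial_{\bq}P|\le Bh,\quad |D^2\theta_h|\le Bh\langle x\rangle^r;
\]
\item[V2)] $|\theta_h-\vartheta_h|\le Bh^{p+1}|\nabla H(x)|\langle x\rangle^r$ and
$|D\theta_h-D\vartheta_h|\le Bh^{p+1}\langle x\rangle^r$.
\end{description}
\end{Assumption}

By {\bf U1} and the variational equations, the exact flow also satisfies {\bf V1}. In
agreement with \cite{AVZ}, the integrator need not be symplectic.

\begin{Remark}
The weight $\langle x\rangle^r$ is needed for the standard examples. When $n=1$, the momentum
error of one St\"ormer-Verlet step is $-\frac{h^3}{12}(U'''\bp^2-U''U')+O(h^4)$. Its leading
term has linear growth in $x$ only if $U$ is quadratic.
\end{Remark}

From now on $\beta\ge1$, and $C,c$ denote positive constants that may change from line to
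line and never depend on $h$ or $\beta$. Note that $e^{-C\beta}\le Z_\beta\le C$.

\section{Analysis of GLA}\label{Analysis}

The proof studies the level sets of $v\approx h^{-p}\log(\pi_h/\pi)$. Stationarity implies
that the flux through a level set of $v$ is bounded by the mass of the nearby levels
(\S\ref{SecFlux}). If $v$ had a long range, its level sets would therefore contain many
bottlenecks of $\mu$, or several very narrow ones. Smoothness of $H$ limits both
(\S\ref{SecBottle}). Hence the range of $v$ is $O(\beta)$, apart from a set of very small
measure (\S\ref{SecLong}).

\subsection{Finite-Time Estimates}

Let $t_0\le\frac12$ be a small constant, chosen in the next two proofs. The threshold $h_c$
is chosen after it. Take an even integer $m$ with $t=mh\in[t_0,2t_0]$. For $s\in[0,1]$ the
map $\theta^s=(1-s)\vartheta_h+s\theta_h$ satisfies {\bf V1}. Consider the recursion
\begin{equation}\label{rec}
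Y_k=EX_k+\sqrt{h/\beta}\,(0,S\xi_k),\qquad X_{k+1}=\theta^s(Y_k),\qquad 0\le k<m,
\end{equation}
where $E=\operatorname{diag}(I,e^{-\Gamma h})$, $S=h^{-1/2}(I-e^{-2\Gamma h})^{1/2}$, and the
$\xi_k$ are independent standard Gaussian vectors. This is the exact splitting for $s=0$ and
GLA for $s=1$. Both $S$ and $S^{-1}$ are bounded. Set
\[
\|\xi\|=\max_{k<m}\sqrt h\,|\xi_0+\dots+\xi_k|,\qquad \Xi=1+\|\xi\|^2 .
\]
Comparison with the maximum of a Brownian motion gives $\E e^{c\Xi}\le C$. Define
\[
a(x)=1+\beta|\nabla H(x)|^2,\qquad w(x,y)=a(x)+a(y)+\beta|x-y|^2 .
\]
The first lemma controls $w$ by reading a stationary path in both directions of time, in the
spirit of Lyons and Zheng \cite{LyZh}.

\begin{lemma}\label{Dissipation}
Write $x=X_0$ and $y=X_m$. For every $s\in[0,1]$,
\begin{equation}\label{fwd}
w(x,y)\le C\big(a(x)+\Xi\big),\qquad \beta H(y)-\beta H(x)\le C\,\Xi-c\,w(x,y).
\end{equation}
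If $s=0$ and $x\sim\mu$, there is a variable $\Xi'$, distributed as $\Xi$ and independent of
$y$, such that \eqref{fwd} also holds with $(y,x,\Xi')$ in place of $(x,y,\Xi)$. In that case
\begin{equation}\label{twosided}
w(x,y)\le C\max(\Xi,\Xi').
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar X_k$ solve \eqref{rec} without noise. The maps $\theta^s-\mathrm{id}$ and $E-I$
are $Ch$-Lipschitz, so summing the increments and using Gronwall's lemma gives
$|X_k-\bar X_k|\le C\beta^{-1/2}\|\xi\|$. Since
$|\bar X_{k+1}-\bar X_k|\le Ch|\nabla H(\bar X_k)|$ and $\nabla H$ is Lipschitz, also
\begin{equation}\label{path}
|X_k-x|+|Y_k-x|\le C\big(|\nabla H(x)|+\beta^{-1/2}\|\xi\|\big).
\end{equation}
This gives the first inequality in \eqref{fwd}.

Let $z(u)=(\bq(u),\bp(u))$ solve $\dot\bq=\bp$, $\dot\bp=-\nabla U-\Gamma\bp$ with $z(0)=x$.
By {\bf V1}, $|\bar X_m-z(t)|\le Ch|\nabla H(x)|$. We have
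\[
\bp(u)=\bp(0)-u\big(\nabla U(\bq(0))+\Gamma\bp(0)\big)+O(u^2|\nabla H(x)|).
\]
In $L^2(0,t)$ the affine part has norm at least $ct^{3/2}|\nabla H(x)|$ and the remainder
has norm at most $Ct^{5/2}|\nabla H(x)|$, with constants independent of $t\le1$. For a fixed
small $t_0$ it follows that
\[
H(z(t))-H(x)=-\int_0^t\bp\cdot\Gamma\bp\,du\le-c|\nabla H(x)|^2 .
\]
Also $H(y)-H(z(t))\le C|\nabla H(x)|\,|y-z(t)|+C|y-z(t)|^2$. For small $h$, Young's
inequality gives $\beta H(y)-\beta H(x)\le C\Xi-c\,a(x)$. Together with the first inequality
in \eqref{fwd}, this proves the second.

The kernel of $\psi_h$ is reversible for $\mu$. Hence the stationary exact splitting, read
backwards from $y$, applies $\vartheta_h^{-1}$ and then $\psi_h$ at each step, with Gaussian
innovations independent of $y$. Changing the sign of all momenta turns $\vartheta_h^{-1}$
into $\vartheta_h$ and preserves $H$ and $w$. The argument above does not depend on the order
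of the two factors, so it applies to the reversed path. Adding the two energy inequalities
gives \eqref{twosided}.
\end{proof}

To absorb polynomial growth, put
\[
\Theta(z)=z\,(1+z/\beta)^{r+1},\qquad W(x,y)=\Theta(w(x,y)),\qquad b(x)=\Theta(a(x)).
\]
The function $\Theta$ is convex and increasing on $[0,\infty)$, and
$\lambda\Theta(z)\le\Theta(\lambda z)\le\lambda^{r+2}\Theta(z)$ for $\lambda\ge1$. The next
proof solves for $2n$ components of the noise, as is done in one-shot couplings
\cite{RoRo,BMW}.

\begin{lemma}\label{Kernel}
Given $X_0=x$, the variable $X_m$ has a continuous density $k_s(x,y)$, which is $C^1$ in
$(s,x)$ and satisfies
\[
c\beta^ne^{-Cw}\le k_s\le C\beta^n,\qquad
|\partial_s\log k_s|\le Ch^pW,\qquad |\nabla_x\log k_s|\le C\sqrt\beta\,W .
\]
\end{lemma}

\begin{proof}
Decompose the noise orthogonally as $\xi_k=m^{-1/2}(\zeta_1\pm\zeta_2)+\omega_k$, with the
plus sign for $k<m/2$. Then $\zeta=(\zeta_1,\zeta_2)$ is a standard Gaussian vector in
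$\R^{2n}$, it is independent of $\omega$, and $\E e^{c\|\omega\|^2}\le C$. Fix $\omega$ and
write $X_m=\Psi(\zeta)$.

Use the coordinates $(\bq/t,\bp)$ and let
$\mathsf N=\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$. By {\bf V1},
$D\theta^s=I+m^{-1}(\mathsf N+O(t))$, while $E=I+m^{-1}O(t)$. The Jacobian of $j\le m$ steps
is therefore $I+(j/m)\mathsf N+O(t)$. With $z_i=\sqrt{t/\beta}\,S\zeta_i$, the vector $\zeta$
contributes the momentum increment $(z_1\pm z_2)/m$ at each step. Summing over the steps, the
derivative of the endpoint with respect to $(z_1,z_2)$ is
\[
\begin{pmatrix}I/2&I/4\\ I&0\end{pmatrix}+O(t+m^{-1}),
\]
uniformly in all variables. For small $t_0$ and $h$, the endpoint is thus an invertible
linear map of $(z_1,z_2)$ plus a map with small Lipschitz constant. So $\Psi$ is a $C^2$
diffeomorphism of $\R^{2n}$, with $|D\Psi|\le C\beta^{-1/2}$ and
$|(D\Psi)^{-1}|\le C\beta^{1/2}$. Consequently
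\[
k_s(x,y)=\E_\omega\,\kappa,\qquad
\kappa=\frac{(2\pi)^{-n}e^{-|\zeta|^2/2}}{|\det D\Psi(\zeta)|},\qquad \zeta=\Psi^{-1}(y).
\]
Put $T=w(x,y)+\|\omega\|^2$. By \eqref{path}, $|\zeta|^2\le C\beta|y-\Psi(0)|^2\le CT$.
Hence $c\beta^ne^{-CT}\le\kappa\le C\beta^n$, which gives the bounds on $k_s$.

Next differentiate in $s$ with $x,y,\omega$ fixed, and denote this derivative by a dot. Let
$\ell=(1+T/\beta)^{1/2}$. By \eqref{path} and {\bf U3}, $|\nabla H(Y_k)|\le C\sqrt{T/\beta}$
and $\langle Y_k\rangle\le C\ell$. Products of the step Jacobians are bounded. So by {\bf V2}
the $s$-derivative of the path at fixed $\zeta$ is at most $Ch^p\sqrt{T/\beta}\,\ell^r$.
Differentiating $\Psi(\zeta)=y$, we find in turn
\[
|\dot\zeta|\le Ch^p\sqrt T\,\ell^r,\qquad |\dot Y_k|\le Ch^p\ell^{r+1},\qquad
\Big|\frac{d}{ds}\,D\theta^s(Y_k)\Big|\le Ch^{p+1}\ell^{2r+1}.
\]
By the product rule, the total derivative of $D\Psi(\zeta)$ is at most
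$C\beta^{-1/2}h^p\ell^{2r+1}$. Therefore
\[
|\partial_s\log\kappa|\le|\zeta|\,|\dot\zeta|+Ch^p\ell^{2r+1}\le Ch^p\,\Theta(T).
\]
For a derivative in $x$, the three bounds in the earlier display become $C\sqrt\beta$, $C$
and $Ch\ell^r$. Thus $|\nabla_x\log\kappa|\le C\sqrt\beta\,\Theta(T)$.

These bounds justify differentiation under $\E_\omega$. The logarithmic derivatives of $k_s$
are the averages of those of $\kappa$ under the law of $\omega$ reweighted by $\kappa/k_s$.
This weight is at most $Ce^{Cw}$. Under the reweighted law, $\|\omega\|^2>C'w+z$ therefore
has probability at most $e^{-cz}$ for a suitable $C'$, and the mean of $\Theta(T)$ is at most
$C\Theta(w)$.
\end{proof}

\subsection{Geometric Ergodicity}

\begin{thm21}[Geometric Ergodicity]
Assume \ref{sa1} and \ref{sa2}. There is $h_c>0$ such that, for all $h<h_c$ and $\beta\ge1$,
GLA has a unique invariant probability measure $\mu_h$. It has a continuous positive density
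$\pi_h$, and GLA converges to it geometrically in total variation from every initial point.
\end{thm21}

\begin{proof}
Let $V=e^{c_0\beta H}$ with $c_0$ small. By \eqref{fwd} and {\bf U3},
\[
\int k_1(x,y)V(y)\,dy\le Ce^{-ca(x)}V(x)\le\tfrac12V(x)+e^{C\beta}.
\]
The sublevel sets of $V$ are compact, and $k_1$ is bounded below on compact sets. By Harris'
theorem \cite[Chapters 14 and 15]{MeTw}, the $m$-step chain is geometrically ergodic with a
unique invariant law $\mu_h$, and $\int V\,d\mu_h\le 2e^{C\beta}$. By uniqueness, $\mu_h$ is
invariant under a single step. Convergence along all steps follows, since a step cannot
increase total variation. Finally $\pi_h(y)=\int k_1(x,y)\,\mu_h(dx)$ is continuous,
positive and at most $C\beta^n$.
\end{proof}

Let $F=\pi_h/\pi$. The proof shows that $F\le e^{C\beta+\beta H}$, so
$\int F^{1+c_0}d\mu=\int F^{c_0}d\mu_h\le e^{C\beta}$. By H\"older's inequality there is an
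integer $j_0\ge2$, independent of $h$ and $\beta$, such that
\begin{equation}\label{holder}
\mu_h(A)\le e^{C\beta}\mu(A)^{2/j_0}\qquad\text{for every Borel set }A .
\end{equation}

\subsection{Flux Through Level Sets}\label{SecFlux}

By Lemma~\ref{Kernel} we can fix $\eps=Ch^p$ so that $|\log(k_1/k_0)|\le\eps W$. Let $F_*$
be a median of $F$ under $\mu$. Then $0<F_*\le2$. Define
\[
v=\eps^{-1}\log(F/F_*).
\]
From here on, $\E$ and $\PP$ refer to the stationary exact splitting, so that $(x,y)$ has
density $\pi(x)k_0(x,y)$. The weighted flux through the boundary of a Borel set $A$, and
through a level of $v$, are
\[
\Phi(A)=\E\big[W\,|\one_A(x)-\one_A(y)|\big],\qquad \varphi(\tau)=\Phi(\{v>\tau\}).
\]

Let $\varrho(z)=\exp(-c_*\Theta^{-1}(|z|))$ with a small constant $c_*$. Uniformly in
$\beta$, we have $\varrho(z)\le C\exp(-c|z|^{1/(r+2)})$. For $L\ge1$, the inequality
$L\Theta(\Xi)\ge|z|$ implies $\Xi\ge\Theta^{-1}(|z|)/L$. So for any fixed $L$, if $c_*$ is
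small enough,
\begin{equation}\label{tail}
\E\big[\Theta(\Xi);\,L\Theta(\Xi)\ge|z|\big]\le C\varrho(z),\qquad
\E\big[W;\,LW\ge|z|\big]\le C\varrho(z).
\end{equation}
The second bound uses \eqref{twosided}. Only finitely many values of $L$ occur below, and
$c_*$ is chosen after them.

\begin{lemma}\label{Flux}
For every $\tau\in\R$,
\[
\varphi(\tau)\le C\,\mathcal R(\tau),\qquad\text{where}\quad
\mathcal R(\tau)=\int\varrho(v-\tau)\,d\mu+\varrho(1/\eps).
\]
\end{lemma}

\begin{proof}
Let $F_\tau=F_*e^{\eps\tau}$. Let $\mathsf s=1$ where $v>\tau$ and $\mathsf s=-1$ elsewhere,
and put
\[
G(x,y)=\frac{F(x)\,k_1(x,y)}{F_\tau\,k_0(x,y)}-1 .
\]
Then $\E[G\mid x]=F(x)/F_\tau-1$. Since $\mu_h$ is invariant, also
$\E[G\mid y]=F(y)/F_\tau-1$. Take expectations in $|G|=\mathsf sG+2(\mathsf sG)_-$, once with
$\mathsf s(x)$ and once with $\mathsf s(y)$. In both cases the first term gives
$\int|F/F_\tau-1|\,d\mu$. We obtain an identity of Tanaka type,
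\begin{equation}\label{tanaka}
\E\,(\mathsf s(y)G)_-=\E\,(\mathsf s(x)G)_- .
\end{equation}
If $\mathsf s(x)G<0$, then $F_\tau$ lies between $F(x)$ and $F(x)k_1/k_0$. In that case
$|v(x)-\tau|\le W$ and $|G|\le|k_1/k_0-1|$. Since $|k_1-k_0|\le\eps W(k_0+k_1)$,
identity \eqref{tanaka} gives
\begin{equation}\label{OM}
\E\,(\mathsf s(y)G)_-\le\eps\cM,\qquad
\cM:=\iint W\,\one_{\{|v(x)-\tau|\le2W\}}\,(k_0+k_1)\,dy\,\mu(dx).
\end{equation}

Suppose that $\mathsf s(x)\ne\mathsf s(y)$, that $|v(x)-\tau|>2W$ and that $\eps W\le1$. Then
$\mathsf s(x)\log(1+G)\ge\eps W$, and so $(\mathsf s(y)G)_-\ge\eps W/2$. By \eqref{OM} and
\eqref{tail},
\begin{equation}\label{phiM}
\varphi(\tau)\le3\cM+C\varrho(1/\eps).
\end{equation}
For $s=0$ and $s=1$, \eqref{fwd} gives $W\le C_1\max(b(x),\Theta(\Xi))$, with $\Xi$
independent of $x$. Hence, by \eqref{tail},
\begin{equation}\label{MB}
\cM\le2C_1\cB+C\mathcal R(\tau),\qquad
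\cB:=\int b\,\one_{\{|v-\tau|\le2C_1b\}}\,d\mu<\infty .
\end{equation}

It remains to bound $\cB$, which we do by stepping backwards. Let $L\ge2C_1$. Consider $y$
with $|v(y)-\tau|\le2C_1b(y)$ and $\eps Lb(y)\le1$, and put
$o(y)=\E[(\mathsf s(y)G)_-\mid y]$. Then
\[
\E[\,|G|\mid y]=|F(y)/F_\tau-1|+2o(y)\le4C_1\eps\,b(y)+2o(y).
\]
The reversed form of \eqref{fwd} gives $\E[W\mid y]\le Cb(y)$. If $|v(x)-\tau|>2Lb(y)$, then
either $W>Lb(y)$ or $|G|\ge\eps Lb(y)/2$. By Markov's inequality,
\[
\PP\big(|v(x)-\tau|>2Lb(y)\,\big|\,y\big)\le\frac{C_2}{L}+\frac{4\,o(y)}{\eps L\,b(y)},
\]
with $C_2$ independent of $L$. Multiply by $b(y)$, integrate over these $y$, and use
\eqref{OM}:
\[
\cB\le\frac{C_2}{L}\cB+\frac4L\cM+\E\big[b(y);\,\eps Lb(y)>1\big]
+\E\big[b(y);\,|v(x)-\tau|\vee|v(y)-\tau|\le2Lb(y)\big].
\]
Since $b(y)\le W$, the third term is at most $C\varrho(1/\eps)$. In the last term use
$b(y)\le C\max(\Theta(\Xi),\Theta(\Xi'))$, which follows from \eqref{twosided}. Where
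$\Xi\ge\Xi'$, keep only the condition on $v(x)$ and use that $\Xi$ is independent of $x$.
Elsewhere keep only the condition on $v(y)$ and use that $\Xi'$ is independent of $y$. By
\eqref{tail} this term is at most $C\mathcal R(\tau)$.

Now insert \eqref{MB} and take $L=2C_2+16C_1$. This gives $\cB\le C\mathcal R(\tau)$, and the
lemma follows from \eqref{MB} and \eqref{phiM}.
\end{proof}

\subsection{Bottlenecks of the Boltzmann-Gibbs Measure}\label{SecBottle}

We first relate the flux to a gradient on a fixed cube. For a Borel set $A$, let
$g_A(x)=\int_Ak_0(x,y)\,dy$.

\begin{lemma}\label{Smoothing}
There is a cube $\cK\subset\R^{2n}$, independent of $h$ and $\beta$, such that for every $A$,
\begin{gather}
\int|g_A-\one_A|\,d\mu\le\Phi(A),\qquad
\int|\nabla g_A|\,d\mu\le C\sqrt\beta\,\Phi(A),\label{smooth}\\
\mu(A)\le2\mu(A\cap\cK)+2\Phi(A),\label{local}\\
\min(\mu(A),\mu(A^c))\le e^{C\beta}\,\Phi(A).\label{cheeger}
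\end{gather}
\end{lemma}

\begin{proof}
The first bound holds because $W\ge1$. By Lemmas~\ref{Dissipation} and \ref{Kernel},
$\int|\nabla_xk_0|\,dy$ is locally bounded. So $g_A$ is locally Lipschitz, and almost
everywhere $\nabla g_A(x)=\int(\one_A(y)-\one_A(x))\nabla_xk_0\,dy$. The second bound follows
from Lemma~\ref{Kernel}.

Let $\cK=[-R_0,R_0]^{2n}$ with $R_0$ large. If $x\notin\cK$, then $\max(\Xi,\Xi')\ge cR_0^2$
by {\bf U3} and \eqref{twosided}. By the independence properties of $\Xi$ and $\Xi'$,
\[
\PP(x\in A\setminus\cK,\ y\in A)\le2\,\PP(\Xi\ge cR_0^2)\,\mu(A)\le\tfrac12\mu(A).
\]
Since $\PP(x\in A,\,y\notin A)\le\Phi(A)$, this proves \eqref{local}.

On $\cK$ we have $e^{-C\beta}\le\pi\le e^{C\beta}$. The $L^1$ Poincar\'e inequality on the
cube and \eqref{smooth} give a number $\bar g$ with
$\int_\cK|\one_A-\bar g|\,d\mu\le e^{C\beta}\Phi(A)$. Hence $A\cap\cK$ or $A^c\cap\cK$ has
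measure at most $2e^{C\beta}\Phi(A)$, and \eqref{local} gives \eqref{cheeger}.
\end{proof}

The exponential factor in \eqref{cheeger} cannot be avoided when there are barriers. To see
that few cuts are so narrow, we break $\mu$ into a small number of pieces with good
isoperimetry. The tool is the following variant of the parametrization lemma of Yomdin
\cite{Yo} and Gromov \cite{Gr}; see \cite{BiNo} for much finer results of this kind. It is
proved in \S\ref{AppCharts}.

\begin{lemma}\label{Charts}
Let $(S_\lambda)$ be a semialgebraic family of subsets of $(0,1)^d$. There is a constant $C$,
depending only on the family, with the following property. For every $\lambda$ and every
integer $J\ge1$, the set $S_\lambda$ is covered, up to volume $CJ^{2d}2^{-J}$, by the images
of at most $CJ^{2d}$ maps $\phi:(0,1)^d\to S_\lambda$, each of which satisfies:
\begin{enumerate}
\item $\phi$ is injective and $C$-Lipschitz;
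\item the first coordinate of $\phi(s)$ is an affine function of $s_1$;
\item $\omega\le|\det D\phi|\le2^d\omega$ almost everywhere, for some number $\omega>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{Pieces}
Let $0<\delta\le1$. There are $\Lambda\le Ce^{C\beta\delta}$, $N\le C\delta^{-1/10}$ and
finite measures $\nu_1,\dots,\nu_N\le\Lambda\mu$ such that, for every locally Lipschitz
$g\ge0$,
\begin{equation}\label{cover}
\int_\cK g\,d\mu\le\Lambda\sum_{i=1}^N\int g\,d\nu_i+\Lambda\delta\int|\nabla g|\,d\mu .
\end{equation}
Moreover, let $\bar\nu_i$ be $\nu_i$ normalized to a probability measure. If both
$\{g\ge\frac23\}$ and $\{g\le\frac13\}$ have $\bar\nu_i$-measure at least $z>0$, then
\begin{equation}\label{iso}
z\log(1/z)\le C\int|\nabla g|\,d\bar\nu_i .
\end{equation}
\end{lemma}

\begin{proof}
Divide $\cK$ into at most $C\delta^{-1/20}$ cubes $Q$ of side at most $\delta^{1/(40n)}$. On
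each of them a Taylor polynomial $P_Q$ of degree less than $40n$ satisfies
$|H-P_Q|\le C\delta$. The slabs
\[
S_Q=\{(u,x):\ x\in Q,\ P_Q(x)<u<P_Q(x)+\delta\}
\]
lie in a fixed box of $\R^{2n+1}$ and belong to a single semialgebraic family. Rescale the
box and apply Lemma~\ref{Charts}, with $J$ a large multiple of $\log(2/\delta)$. We obtain
$N\le C\delta^{-1/10}$ maps $\phi_i(s)=(u_i(s_1),x_i(s))$, with Jacobians comparable to
numbers $\omega_i$. Their images cover the slabs up to a total volume $c'\delta^{2n+1}$,
where the constant $c'$ is as small as we wish.

Let $\nu_i$ be the image under $x_i$ of the measure
$\delta^{-1}\omega_iZ_\beta^{-1}e^{-\beta u_i(s_1)}ds$ on the unit cube. On the slabs
$|u-H(x)|\le C\delta$. By a change of variables, $\int g\,d\nu_i$ agrees with
\[
\delta^{-1}\int_{\operatorname{im}\phi_i}g(x)\,\pi(x)\,du\,dx
\]
up to a factor $Ce^{C\beta\delta}$. Hence $\nu_i\le Ce^{C\beta\delta}\mu$. Also
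$\mu\le Ce^{C\beta\delta}\sum_i\nu_i$ on the set $\Omega$ of those $x\in\cK$ whose fiber in
the slab is at least half covered.

The volume of $\cK\setminus\Omega$ is at most $2c'\delta^{2n}$. Divide $\cK$ anew into cubes
$Q'$ of side comparable to $\delta$. For small $c'$ the set $\Omega$ fills at least half of
each, so Poincar\'e's inequality gives
\[
\int_{Q'}g\,dx\le2\int_{Q'\cap\Omega}g\,dx+C\delta\int_{Q'}|\nabla g|\,dx .
\]
On $Q'$ the density $\pi$ varies by a factor at most $e^{C\beta\delta}$. Summing over $Q'$
proves \eqref{cover}.

For \eqref{iso} we use an inequality of Bobkov \cite{Bo}. If $\nu$ is a log-concave
probability measure carried by a ball of radius $R$, and $\nu^+$ denotes boundary measure,
then for every Borel set $A$,
\[
2R\,\nu^+(A)\ge\nu(A)\log\frac1{\nu(A)}+\nu(A^c)\log\frac1{\nu(A^c)} .
\]
The measure $e^{-\beta u_i(s_1)}ds$ on the unit cube is log-concave because $u_i$ is affine.
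Apply the inequality to the sets $\{g\circ x_i>\lambda\}$ with $\frac13<\lambda<\frac23$.
The right side is then at least $z\log(1/z)$. The coarea inequality and the Lipschitz bound
on $x_i$ give \eqref{iso}.
\end{proof}

\begin{definition}
An interval $(\tau,\tau']$ is \emph{$\alpha$-isolated} if $\mu(\tau<v\le\tau')>0$ and
\[
\varphi(\tau)+\varphi(\tau')\le\alpha\,\mu(\tau<v\le\tau').
\]
Let $\cN(\alpha)$ be the supremum of the number of pairwise disjoint $\alpha$-isolated
intervals.
\end{definition}

The second bound below plays the role of the known bounds on the number of deep wells of a
smooth function; see \cite{BPPPSS} and the references there.

\begin{lemma}\label{Counting}
There is a constant $\alpha_0>0$ such that
\[
\cN(\alpha_0)\le C\beta^{3/4},\qquad
\cN(\alpha_0e^{-D})\le C(\beta/D)^{1/10}\quad\text{for }\beta^{1/4}\le D\le\beta .
\]
Consequently $\int_0^{M\beta}\cN(\alpha_0e^{-D})\,dD\le CM\beta$ for all $M\ge1$.
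\end{lemma}

\begin{proof}
Take finitely many disjoint $\alpha$-isolated intervals $(\tau_j,\tau_j']$, in increasing
order. Let $A_j=\{\tau_j<v\le\tau_j'\}$, so that $\Phi(A_j)\le\alpha\mu(A_j)$. Since
$\sum_jg_{A_j}\le1$, the sets $A_j^*=\{g_{A_j}>\frac23\}$ are disjoint. By \eqref{smooth} and
\eqref{local}, the function $g=(3g_{A_j}-2)_+\le\one_{A_j^*}$ satisfies
\[
\int_\cK g\,d\mu\ge(\tfrac12-4\alpha)\,\mu(A_j),\qquad
\int|\nabla g|\,d\mu\le C_3\sqrt\beta\,\alpha\,\mu(A_j).
\]
Apply Lemma~\ref{Pieces}, and suppose that
\begin{equation}\label{small}
\alpha\le\tfrac1{16},\qquad C_3\Lambda\delta\sqrt\beta\,\alpha\le\tfrac18 .
\end{equation}
By \eqref{cover}, each $j$ can be assigned to an index $i$ with
$\nu_i(A_j^*)\ge\mu(A_j)/(8\Lambda N)$.

Fix $i$, keep only the intervals assigned to it, and renumber them in order. Put
$z_j=\bar\nu_i(A_j^*)>0$ and $T_j=\sum_{l\ge j}z_l$. Call $j$ \emph{upper} if
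$T_j\le\sum_{l<j}z_l$, and \emph{lower} if $\sum_{l\le j}z_l\le\sum_{l>j}z_l$. At most one
index is neither. The function $g_{\{v>\tau_j\}}$ exceeds $\frac23$ on $A_l^*$ for $l\ge j$,
and is below $\frac13$ on $A_l^*$ for $l<j$. By \eqref{smooth},
\[
\int|\nabla g_{\{v>\tau_j\}}|\,d\nu_i\le C\Lambda\sqrt\beta\,\alpha\,\mu(A_j)
\le C\Lambda^2N\sqrt\beta\,\alpha\,\nu_i(A_j^*).
\]
For an upper index, \eqref{iso} therefore gives
\[
T_j\log(1/T_j)\le\chi\,z_j,\qquad \chi:=C\Lambda^2N\sqrt\beta\,\alpha .
\]
Since $z_j\le T_j\le\frac12$, we have $\log2\le\log(1/T_j)\le\chi$. Since $T_{j+1}=T_j-z_j$,
we also have $\log(1/T_{j+1})\ge(1+1/\chi)\log(1/T_j)$. So there are at most
$C(1+\chi\log(2+\chi))$ upper indices. The lower indices are counted in the same way, using
the cut at $\tau_j'$. Summing over $i$,
\begin{equation}\label{count}
\cN(\alpha)\le CN\big(1+\chi\log(2+\chi)\big).
\end{equation}

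For $\alpha=\alpha_0$ take $\delta=1/\beta$. Then $\Lambda\le C$, $N\le C\beta^{1/10}$ and
$\chi\le C\beta^{3/5}$, and \eqref{count} gives the first bound. For $\alpha=\alpha_0e^{-D}$
take $\delta=cD/\beta$, with $c$ so small that $\Lambda^2\le Ce^{D/2}$. Then
$\chi\le C\beta e^{-D/2}\le C$ for $D\ge\beta^{1/4}$, and \eqref{count} gives the second
bound. In both cases \eqref{small} holds if $\alpha_0$ is a small enough constant. For the
integral, split the range at $\beta^{1/4}$ and $\beta$ and use that $\cN$ is monotone.
\end{proof}

\subsection{Long-Run Accuracy}\label{SecLong}

The two preceding subsections combine to bound the range of $v$.

\begin{lemma}\label{Range}
For every $M_0\ge1$ there is a constant $C_0$ such that, if $C_0\beta\eps\le1$, then
\[
\mu(|v|>C_0\beta)\le2e^{-M_0\beta}.
\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $M_0$. Let $\mathcal I$ be the bounded interval of
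those $\tau$ for which both $\{v\le\tau\}$ and $\{v>\tau\}$ have measure at least
$e^{-M_0\beta}$. Since $0$ is a median of $v$, it suffices to prove $|\mathcal I|\le C\beta$.

By \eqref{cheeger}, $\varphi\ge e^{-M_1\beta}$ on $\mathcal I$ for some constant $M_1$. The
number $\Theta^{-1}(M_2\beta)/\beta$ depends only on $M_2$ and tends to infinity with it. By
concavity of $\Theta^{-1}$ we have $\varrho(z)\le e^{-c_1|z|}+\varrho(M_2\beta)$, with
$c_1\in(0,1]$ depending on $M_2$. Choose $M_2$ large and assume $M_2\beta\eps\le1$. Then the
terms $\varrho(M_2\beta)$ and $\varrho(1/\eps)$ contribute at most $\frac12e^{-M_1\beta}$ to
the bound in Lemma~\ref{Flux}. Hence
\[
e^{-M_1\beta}\le\varphi(\tau)\le C\sigma(\tau)\quad\text{on }\mathcal I,\qquad
\sigma(\tau):=\int\frac{c_1}2\,e^{-c_1|v-\tau|}\,d\mu .
\]
The function $\sigma$ is a probability density, and
$|\int_\tau^\infty\sigma-\mu(v>\tau)|\le\sigma(\tau)/c_1$. So for $\tau<\tau'$ in
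$\mathcal I$ and $\alpha\le c_1/2$,
\begin{equation}\label{transfer}
\sigma(\tau)+\sigma(\tau')\le\alpha\int_\tau^{\tau'}\sigma
\quad\Longrightarrow\quad(\tau,\tau']\text{ is $C_4\alpha$-isolated}.
\end{equation}

Fix $L\ge1$ with $2e/L\le\min(c_1/2,\alpha_0/C_4)$. Let $I_1,\dots,I_K$ be consecutive
intervals of length $L$ in $\mathcal I$. We must show $K\le C\beta$. Put
$y_j=-\log\int_{I_j}\sigma$. Then $0\le y_j\le M\beta$ for a constant $M\ge1$. Choose an
interior point $\tau_j$ of $I_j$ with $\sigma(\tau_j)\le e^{-y_j}/L$.

If $1<j<K$ and both $|y_{j\pm1}-y_j|\le1$, then $(\tau_{j-1},\tau_{j+1}]$ is
$\alpha_0$-isolated by \eqref{transfer}. For indices of the same parity these intervals are
disjoint. Every other $j$ with $1<j<K$ is adjacent to an increment larger than one in
absolute value. Therefore
\begin{equation}\label{Kbound}
K\le2+2\cN(\alpha_0)+2\sum_j|y_{j+1}-y_j| .
\end{equation}

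To bound the sum, call a maximal set of consecutive indices on which $y\le\lambda$ a
\emph{run at height $\lambda$}. Let $n(\lambda)$ be the number of such runs that contain
neither $1$ nor $K$. For $D\ge0$, call $j$ a \emph{$D$-well} if the run at height $y_j+D$
through $j$ contains neither $1$ nor $K$ and has $j$ as its leftmost minimizer. Let $P(D)$ be
the number of $D$-wells. Counting the crossings of each height, and labelling each run by its
leftmost minimizer, we get
\begin{equation}\label{variation}
\sum_j|y_{j+1}-y_j|\le\int_0^{M\beta}\big(2+2n(\lambda)\big)\,d\lambda
\le2M\beta+2\int_0^{M\beta}P(D)\,dD .
\end{equation}
The runs of two distinct $D$-wells $j,j'$ neither overlap nor touch. Otherwise, if
$y_j\le y_{j'}$, the run of $j'$ would contain $j$. This would force $y_j=y_{j'}$, so the
runs would coincide and $j=j'$. If the run of a $D$-well is $\{l,\dots,l'\}$, then
$(\tau_{l-1},\tau_{l'+1}]$ is $\alpha_0e^{-D}$-isolated by \eqref{transfer}. These intervals
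are disjoint, so $P(D)\le\cN(\alpha_0e^{-D})$. Now \eqref{Kbound}, \eqref{variation} and
Lemma~\ref{Counting} give $K\le C\beta$.
\end{proof}

The exceptional set in Lemma~\ref{Range} is small in terms of $\beta$. We also need its
contribution to the error to be proportional to $\eps$.

\begin{lemma}\label{Exceptional}
For every $M\ge0$ there is a constant $C_0$ such that, if $C_0\beta\eps\le1$, the set
$A=\{|v|>C_0\beta\}$ satisfies
\[
|F-F_*|\le4C_0\beta\eps\quad\text{on }A^c,\qquad
\int_A|F-F_*|\,d\mu\le\eps\,e^{-M\beta}.
\]
\end{lemma}

\begin{proof}
Let $\bar v=\min(|v|,1/\eps)$, and let $j_0$ be as in \eqref{holder}. Since $0$ is a median
of $v$, \eqref{cheeger} and Lemma~\ref{Flux} give
\[
\int\bar v^{\,j_0}\,d\mu\le e^{C\beta}\int_{-1/\eps}^{1/\eps}|\tau|^{j_0-1}\varphi(\tau)\,d\tau
\le e^{C\beta}\Big(1+\int\bar v^{\,j_0-1}\,d\mu\Big).
\]
In the last step we used $|\tau|\le\bar v+|v-\tau|$ and the stretched exponential decay of
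$\varrho$. By H\"older's inequality, $\|\bar v\|_{L^{j_0}(\mu)}\le e^{C\beta}$.

Take $C_0$ from Lemma~\ref{Range}. Where $v\le1/\eps$ we have $|F-F_*|\le4\eps\bar v$, which
gives the first claim. The remaining set $A'=\{v>1/\eps\}$ lies in $A$. On it $|F-F_*|\le F$,
and $\mu(A')^{1/j_0}\le\eps e^{C\beta}$ by Markov's inequality. By \eqref{holder},
\[
\int_A|F-F_*|\,d\mu\le4\eps\|\bar v\|_{L^2(\mu)}\,\mu(A)^{1/2}+e^{C\beta}\mu(A')^{2/j_0}
\le\eps\,e^{C\beta}\mu(A)^{1/j_0}.
\]
The last constant $C$ does not depend on $M_0$. It remains to take $M_0$ large.
\end{proof}

We can now prove \eqref{mainTV}. Apply Lemma~\ref{Exceptional} with $M=0$. If
$C_0\beta\eps>1$ there is nothing to prove, because the distance never exceeds $2$. Otherwise
$\int|F-F_*|\,d\mu\le C\beta\eps$. As $\int F\,d\mu=1$, also $|1-F_*|\le C\beta\eps$, and so
\[
|\mu-\mu_h|_{TV}=\int|F-1|\,d\mu\le C\beta\eps\le C\beta h^p .
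\]

For \eqref{mainPW}, let $|y|\le R$ and allow constants to depend on $R$. By invariance,
\[
F(y)=\int F(x)\,\hat k(x)\,dx,\qquad
\hat k(x)=\frac{\pi(x)\,k_1(x,y)}{\pi(y)}\le e^{M\beta}\pi(x),
\]
for a constant $M$. By {\bf U3}, $W(x,y)\le C(b(x)+\beta)$. If $\beta\eps$ is small, the
inequality $\eps W>1$ therefore forces $b(x)\ge c/\eps$. By \eqref{tail}, this event has
$\mu$-measure at most $C\varrho(c/\eps)$. Treating $\eps W\le1$ and $\eps W>1$ separately,
we obtain for almost every such $y$
\[
\Big|\int\hat k\,dx-1\Big|\le\E\big[\,|k_1/k_0-1|\bigm|y\big]
\le2\eps\,\E[W\mid y]+Ce^{M\beta}\varrho(c/\eps)\le C\beta\eps .
\]
Here $\E[W\mid y]\le Cb(y)\le C\beta$, and for small $\beta\eps$ the number
$\varrho(c/\eps)^{1/2}$ is bounded both by $e^{-M\beta}$ and by $C\eps$.
Lemma~\ref{Exceptional} with this $M$ now gives $\int|F-F_*|\,\hat k\,dx\le C\beta\eps$. Hence
$|F(y)-1|\le C\beta\eps$, and by continuity this holds for every $|y|\le R$. We have proved
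the main result.

\begin{thm22}[Long-Run Accuracy]
Assume \ref{sa1} and \ref{sa2}. There are $C,h_c>0$ such that
$|\mu-\mu_h|_{TV}\le C\beta h^p$ for all $h<h_c$ and $\beta\ge1$. For every $R>0$ there are
$C_R,c_R>0$ such that $|\pi_h/\pi-1|\le C_R\beta h^p$ on $\{|x|\le R\}$ whenever
$\beta h^p\le c_R$.
\end{thm22}

\section{Validation}\label{Validation}

This section compares Theorem~\ref{Accuracy} with two examples in which $\mu_h$ is known
exactly. In both, $n=1$.

\paragraph{Linear Oscillator}

Let $U=\bq^2/2$ and let $\theta_h$ be the St\"ormer-Verlet method. As computed in
\cite{BoOw}, position and momentum are independent centered Gaussians under $\mu_h$, with
variances $\beta^{-1}(1-h^2/4)^{-1}$ and $\beta^{-1}$. Thus
\[
\frac{\pi_h}{\pi}=\sqrt{1-h^2/4}\;e^{\beta h^2\bq^2/8}.
\]
The values at $\bq=0$ and $\bq=R$ differ by the factor $e^{\beta h^2R^2/8}$. So the order
$\beta h^2$ in \eqref{mainPW} is attained.

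\paragraph{Double Well}

This example proves Theorem~\ref{Sharpness}. Let $U$ be even, positive and quadratic at
infinity, with global minima at $\pm1$ and only one other critical point, at $0$. Let
$U_1\ge0$ be smooth, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$.
Take for $\theta_h$ the time-$h$ flow of the Hamiltonian $H+h^pU_1(\bq)$. For small $h$ this
is the variational integrator generated by the exact discrete Lagrangian of the perturbed
system \cite{MaWe}. Since $|U_1'|\le C|U'|$, Gronwall's lemma applied to the flows and their
variational equations gives {\bf V1} and {\bf V2}.

Here GLA is the exact splitting for the perturbed Hamiltonian. Hence
$F=F_0e^{-\beta h^pU_1}$ with a constant $F_0\ge1$. The sets $\{\bq\ge\frac23\}$ and
$\{\bq\le-\frac23\}$ have the same $\mu$-measure. It tends to $\frac12$ as $\beta\to\infty$,
so it is at least some $c>0$ for all $\beta\ge1$. Therefore
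\[
|\mu-\mu_h|_{TV}\ge c\,\big(|F_0-1|+|F_0e^{-\beta h^p}-1|\big)\ge c\,\big(1-e^{-\beta h^p}\big).
\]
This shows that \eqref{mainTV} is optimal over the class of integrators considered. A
particular integrator may do better on a particular potential.

\section{Conclusion}

At inverse temperature $\beta$, GLA samples the Boltzmann-Gibbs measure to within
$C\beta h^p$, however slowly it moves between wells. The proof rests on three facts:
\begin{enumerate}
\item over a fixed time, the transition densities of GLA and of the exact splitting agree to
relative order $h^p$, up to the weight $W$;
\item this weight is large only if the noise is large in one of the two directions of time;
\item on a bounded set, the Boltzmann-Gibbs measure of a smooth energy is comparable, off a
set of small volume, to a sum of few Lipschitz images of log-concave measures.
\end{enumerate}
The exponentially small conductance in \eqref{cheeger} affects the final bound only through
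its logarithm. How the constant depends on the dimension, and whether it stays bounded as the
friction vanishes, are not settled here.

\section{Appendix}

\subsection{Semialgebraic Charts}\label{AppCharts}

We use the following standard facts \cite{vdD}. Sets defined from semialgebraic sets by
first-order formulas are semialgebraic, and semialgebraic families admit semialgebraic choice
functions. A semialgebraic map is $C^1$ off a set of smaller dimension. In a semialgebraic
family, subsets of $\R$ consist of a bounded number of points and intervals, and functions of
one variable are $C^1$ and monotone on each of a bounded number of pieces.

\begin{proof}[Proof of Lemma~\ref{Charts}]
We prove a stronger statement by induction on $d$. There is one semialgebraic family of maps
$\phi_{\lambda,e}$ into $S_\lambda$, defined for $(\lambda,e)$ in a semialgebraic set, with
properties 1--3 and with $\omega$ depending only on the label $e$. For each $J$ there is a set
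of at most $CJ^{2d}$ labels, independent of $\lambda$, such that those of the corresponding
maps which are defined give the required cover. For $d=0$ the cube is a point and the
statement is trivial.

For the inductive step, write points as $(t,x')$ and apply the hypothesis to the slices of
$S_\lambda$, with parameter $(\lambda,t)$. Fix $\lambda$ and a label $e$. Let
$\mathcal T\subset(0,1)$ be the set of $t$ for which the map with this label is defined, and
call the map $f(t,\cdot)$. It is $C$-Lipschitz on $(0,1)^{d-1}$. Let $\mathcal G$ be the set
of points $(t,s)$ near which $f$ is defined and $C^1$. It has full measure in
$\mathcal T\times(0,1)^{d-1}$. For $t\in\mathcal T$ put
\[
\ell(t)=\max\big(1,\ \sup\{|\partial_tf(t,s)|:(t,s)\in\mathcal G\}\big)\in[1,\infty].
\]
We claim that
\begin{equation}\label{weak}
|\{\ell>z\}|\le C/z\qquad\text{for }z\ge1 .
\end{equation}
The argument is Gromov's \cite{Gr}. On $\{\ell>z\}$ choose $s(t)$, semialgebraically in $t$
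and in all parameters, with $(t,s(t))\in\mathcal G$ and $|\partial_tf(t,s(t))|>z$. Off a
finite set the chain rule gives
\[
z<\Big|\frac d{dt}f(t,s(t))\Big|+C|s'(t)| .
\]
Each coordinate of these two curves stays in $(0,1)$ and has a bounded number of monotone
pieces. Integration gives \eqref{weak}.

Next consider the set of $t$ at which $f(\cdot,s)$ is discontinuous for some $s$. Because $f$
is uniformly Lipschitz in $s$, it is enough to test rational $s$. So this set is countable.
Being semialgebraic, it is finite, and its cardinality is bounded.

For $j\ge0$, remove these points from $\{2^{j-1}<\ell\le2^j\}$ and take the interior. This
leaves a bounded number of open intervals $I$, and $|I|\le C2^{-j}$ by \eqref{weak}. For
almost every $s$, the segment $I\times\{s\}$ lies in $\mathcal G$ except for finitely many
points, so $f(\cdot,s)$ is $2^j$-Lipschitz on $I$. By continuity in $s$, this holds for all
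$s$. Define
\[
\phi(s_1,s)=\big(t,f(t,s)\big),\qquad t=\inf I+|I|\,s_1 .
\]
This map has properties 1 and 2, and its Jacobian is $|I|\det D_sf$. If
$2^{-j'}\le|I|<2^{1-j'}$, it has property 3 with $2^{-j'}\omega$ in place of $\omega$. Give it
the label $(e,2^j,i,2^{-j'})$, where $i$ is the rank of $I$ from the left. When $2^j$ and
$2^{-j'}$ are treated as real parameters, the construction is semialgebraic.

For a given $J$, keep the labels with $e$ in the previous label set and $0\le j,j'\le J$. This
multiplies the number of labels by at most $CJ^2$. For each $e$, the values of $t$ that are
lost have $\ell>2^J$, or lie in an interval shorter than $2^{-J}$, or belong to a finite set.
Their measure is at most $CJ2^{-J}$. Summing over $e$, and adding the volume left uncovered in
the slices, gives at most $CJ^{2d}2^{-J}$.
\end{proof}

\subsection{Variational Integrators}

Suppose that $D^2U$ is bounded and that every derivative of $U$ has at most polynomial growth.
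We check Assumption~\ref{sa2} for a partitioned Runge-Kutta method of order $p$. This class
contains the splitting methods, and in particular the variational integrators of orders one,
two and four used in \cite{BoOw}. With $f=\mathbb J\nabla H$, the method reads
\[
z_i=x+h\sum_j\mathsf A_{ij}f(z_j),\qquad \theta_h(x)=x+h\sum_i\mathsf B_if(z_i).
\]
The matrices $\mathsf A_{ij}$ and $\mathsf B_i$ multiply positions by one scalar and momenta
by another, and $\sum_i\mathsf B_i=I$.

Since $f$ is Lipschitz, for small $h$ the stages $z=(z_i)$ are unique and smooth in $(h,x)$.
They satisfy $|z_i-x|\le Ch|f(x)|$ and $D_xz_i=I+O(h)$. By implicit differentiation all of
their derivatives have polynomial growth in $x$, uniformly in $h$. Inserting these bounds in
the formula for $\theta_h$ gives {\bf V1}.

Write $f(z)=(f(z_i))_i$. Then $\partial_hz=(I-h\mathsf A\,Df(z))^{-1}\mathsf Af(z)$. By
induction, for every $j\ge1$ the derivative $\partial_h^j\theta_h$ is a matrix of polynomial
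growth applied to $f(z)$. It is therefore bounded by $C|\nabla H(x)|\langle x\rangle^r$ for
some $r=r(j)$. The same holds for $\partial_h^j\vartheta_h$. Order $p$ means that the Taylor
polynomials of degree $p$ of $\theta_h(x)$ and $\vartheta_h(x)$ at $h=0$ agree for every $x$.
Their $x$-derivatives then agree as well, and Taylor's theorem gives both parts of {\bf V2}.

\end{document}
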